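# Sharp gradient bounds for the nonmonotone line search combination rule with nonsummable slack

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The convergence theorem of Hu and Wang for their nonmonotone combination rule requires the slack exponents $h_k$ to be summable. We allow them to be nonsummable and even nonvanishing. Let $f$ be a possibly nonconvex function of $n\ge3$ variables with Hölder smoothness $r\ge3$, $r>n-1$. For bounded runs with backtracking and gradient-related directions, such as safeguarded BFGS directions, we prove
$$\limsup_k\|\nabla f(x_k)\|\le C\,\big(\limsup_k h_k\big)^{\frac{r-n+1}{3(r-1)}}.$$
Over this class of directions the exponent cannot be increased. For $2\le r<n-1$, every nonincreasing nonsummable slack sequence admits a run whose gradients do not tend to zero. A weaker bound is proved under an angle condition.

## KEYWORDS

Unconstrained optimization; Nonmonotone line search; Combination rule; Global convergence; Quantitative Sard theorem.

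## INTRODUCTION

We study the problem
$$\min_{x\in\mathbb R^n}f(x)\tag{1}$$
and iterations of the form
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k.\tag{2}$$
Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A typical direction is $d_k=-H_kg_k$, where $H_k$ is the BFGS matrix.

Grippo, Lampariello and Lucidi [2] tested a trial value against the largest of several recent values, and Yu and Pu [3] used a convex combination. Hu and Wang [1] inflated the terms of the combination by factors $\beta^{\pm h_{kj}}$, so that the iterates can leave a valley. Their Theorem 3.1 asserts $\|g_k\|\to0$ when the exponents are summable and all weights are bounded away from zero.

Their argument needs a uniform angle bound and a lower bound on the decrease. These do not follow from the BFGS formula, which can fail on nonconvex problems even with bounded level sets [4]; see also [5]. We therefore state conditions on the directions explicitly and enforce them by a safeguard.

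Summable slack is also the hypothesis of Sachs and Sachs [6]. For nonsummable slack, the closest results we know are those of Grapiglia and Sachs [7] and Aminifard and Grapiglia [8]. They control the *smallest* gradient seen so far. For slack of size $h$, which is the usual device for noisy function values [9], this type of estimate gives $\liminf\|g_k\|=O(h^{1/2})$ and says nothing about the other iterates. Recent whole-sequence results for the rule of [2], such as [10], have no slack.

Here we bound *all* late gradients. For gradient-related directions, $n\ge3$, $r\ge3$ and $r>n-1$, the optimal exponent is $(r-n+1)/(3(r-1))$. It tends to $1/3$, not $1/2$, as $r\to\infty$. Two facts produce it.

1. A descent direction can raise $f$ only by overshooting across positive curvature. This removes one dimension from the count of near-critical values.
2. If the gradient rises from a small value to $G$ and falls back, then $f$ drops by order $G^{3/2}$. The usual decrease estimate gives only $G^2$.

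Several tools are borrowed. Regular values serve as barriers in stochastic approximation [11]. Near-critical values are used in [12] to bound the fluctuations of inexact subgradient methods on semialgebraic functions. We count such values by Yomdin's method [13, 14]. Our examples build on functions that vary along an arc of critical points, due to Whitney [15] and developed by Norton [16].

## Combination rule with persistent slack

Write a real number $r>1$ as $r=p+\kappa$, with $p$ an integer and $0<\kappa\le1$. Let $\mathcal C^r$ be the class of functions whose derivatives of order $p$ are locally $\kappa$-Hölder. Thus $\mathcal C^2$ means a locally Lipschitz gradient, and $C^r\subset\mathcal C^r$ for integer $r$.

**Assumption 1.** *$f\in\mathcal C^r(\mathbb R^n)$ with $r\ge2$, and $\Omega$ is a closed ball.*

**Combination rule.** *Fix $\rho,\tau\in(0,1)$, $\beta>1$ and an integer $M\ge1$, and let $m(k)=\min\{k,M-1\}$. For $0\le j\le m(k)$ choose $h_{kj}\ge0$ and weights $\lambda_{kj}\ge0$ with sum one. Put*
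$$T_k=\max\Big\{f_k,\ \sum_{j=0}^{m(k)}\lambda_{kj}\,\beta^{h_{kj}\operatorname{sign}f_{k-j}}f_{k-j}\Big\}.$$
*The step length $\alpha_k$ is the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ such that*
$$f(x_k+\alpha d_k)\le T_k+\rho\alpha g_k^Td_k.\tag{3}$$

As in [3], including $f_k$ in the maximum makes the search terminate. Every step accepted in [1] satisfies (3). We set $h_k=\max_jh_{kj}$. A *run* is an infinite sequence generated by (2) and (3), with all $g_k\neq0$.

Fix $\gamma,\lambda\in(0,1]$. We treat two cases.

- **Case A (angle condition).** For all $k$, $-g_k^Td_k\ge\gamma\|g_k\|\max\{\|g_k\|,\|d_k\|\}$ and $\lambda_{k0}\ge\lambda$.
- **Case B (gradient-related directions).** For all $k$, $-g_k^Td_k\ge\gamma\max\{\|g_k\|^2,\|d_k\|^2\}$. The weights are arbitrary.

Case A supplies the two estimates used in [1], and it restricts only one weight. Case B includes the maximum rule of [2]. Its condition on $d_k$ implies that of Case A.

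Define
$$F_k=\max_{0\le j\le m(k)}f_{k-j},\qquad \sigma_k=-\rho g_k^Ts_k,\qquad \nu_k=(\beta^{h_k}-1)\max_\Omega|f|.$$
If $x_{k-m(k)},\dots,x_k\in\Omega$, then (3) gives
$$f_{k+1}\le\lambda_{k0}f_k+(1-\lambda_{k0})F_k+\nu_k-\sigma_k\le F_k+\nu_k-\sigma_k.\tag{4}$$
In particular, $F_{k+1}\le F_k+\nu_k$.

## Proof for the global gradient bound

The positive constants $c,C$ may change from line to line. They depend on $f,\Omega,n,r$ and $\gamma,\lambda,M,\beta,\rho,\tau$, but not on the run or on $\{h_k\}$. Bounds on derivatives are taken on a fixed ball containing every point within distance $2+\max_\Omega\|\nabla f\|/\gamma$ of $\Omega$. Let $L$ be the Lipschitz constant of $\nabla f$ there.

**Lemma 3.1.** *If $x_k\in\Omega$, then $\sigma_k\ge c\|g_k\|^2$. In Case B, moreover,*
$$\sigma_k\ge\rho\gamma\|s_k\|^2,\quad \|s_k\|\le\|g_k\|/\gamma,\quad \|g_{k+1}\|\le C\|g_k\|,\quad |f_{k+1}-f_k|\le C\|g_k\|^2.\tag{5}$$

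**Proof.** If $\alpha_k=1$, then $\sigma_k\ge\rho\gamma\|g_k\|^2$. Otherwise the trial step $s_k/\tau$ was rejected. If its length is at most one, then $T_k\ge f_k$ and Taylor's formula give
$$L\|s_k\|^2/(2\tau)\ge(1-\rho)|g_k^Ts_k|\ge(1-\rho)\gamma\|g_k\|\|s_k\|,$$
so $\|s_k\|\ge c\|g_k\|$. If its length exceeds one, the same bound holds because $\nabla f$ is bounded on $\Omega$. Now use $\sigma_k\ge\rho\gamma\|g_k\|\|s_k\|$.

The first two inequalities in (5) follow from Case B and $\alpha_k\le1$. The last two then follow from the Lipschitz bound. ∎

**Lemma 3.2.** *For a run in $\Omega$,*
$$F_{k+M}\le F_k+\sum_{i=k}^{k+M-1}\nu_i-c\|g_k\|^2.\tag{6}$$
*If $\nu_i\le\nu$ for all $i\ge k$, then for $l\ge k$,*
$$c\sum_{i=k}^l\|g_i\|^2\le F_k-F_{l+M}+C\nu(l-k+1).\tag{7}$$
*In Case B one also has, for $l>k$,*
$$c\sum_{i=k}^l\|g_i\|^2\le f_k-f_l+C(\|g_k\|^2+\|g_l\|^2)+C\nu(l-k).\tag{8}$$

**Proof.** We claim that there is $c_1\in(0,1]$ such that, for $u\ge0$,
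$$F_i\le\Lambda,\quad f_i\le\Lambda-u\quad\Longrightarrow\quad f_{i+1}\le\Lambda+\nu_i-c_1u.$$
In Case A this is (4), with $c_1=\lambda$. In Case B we have both
$$f_{i+1}\le f_i+\tfrac L2\|s_i\|^2\le\Lambda-u+C\sigma_i\qquad\text{and}\qquad f_{i+1}\le\Lambda+\nu_i-\sigma_i.$$
Averaging these with weights $1/(1+C)$ and $C/(1+C)$ proves the claim.

Put $\Lambda_i=F_k+\nu_k+\dots+\nu_{k+i-1}$, so that $F_{k+i}\le\Lambda_i$. By (4) and induction, $f_{k+i}\le\Lambda_i-c_1^{i-1}\sigma_k$ for $i\ge1$. Taking the maximum over $1\le i\le M$ and using Lemma 3.1 gives (6).

To obtain (7), sum (6) and note that
$$\sum_{i=k}^l(F_i-F_{i+M})=\sum_{i=k}^{k+M-1}F_i-\sum_{i=l+1}^{l+M}F_i\le M(F_k-F_{l+M})+2M^2\nu.$$

In Case B, (5) gives $|F_{i+M}-f_i|\le C\|g_i\|^2$ and $\sum_{i=k}^{k+M-1}\|g_i\|^2\le C\|g_k\|^2$. If $l\ge k+M$, then (8) follows from (7) on the range from $k+M$ to $l$. If $l<k+M$, it follows directly from (5). ∎

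When $\sum h_k<\infty$, summing (6) gives $\sum\|g_k\|^2<\infty$. This recovers the conclusion of [1] in the present setting. The next lemma replaces summability by showing that few levels can be crossed upward. Let
$$\omega=\frac{r-n}{2(r-1)}\ \text{ in Case A},\qquad \omega=\frac{r-n+1}{2(r-1)}\ \text{ in Case B}.$$

**Lemma 3.3.** *Let $n\ge2$ and $r>2$. For every sufficiently small $\nu>0$ there is a set $V_\nu\subset\mathbb R$ of measure at most $C\nu^\omega$ with the following property. If $x_{k-m(k)},\dots,x_k\in\Omega$, $\nu_k\le\nu$ and $F_k\le y<f_{k+1}$, then $y\in V_\nu$.*

**Proof.** For such a step, (4) gives $\sigma_k\le\nu$, so $\|g_k\|\le C\sqrt\nu$. Also $0\le y-f_k\le C\nu$. In Case A this follows from the first inequality in (4), and in Case B from (5).

In Case B there is a point $\bar x\in[x_k,x_{k+1}]$ with
$$0<f_{k+1}-f_k\le-\gamma\|s_k\|^2+\tfrac12s_k^T\nabla^2f(\bar x)s_k.$$
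Since $\|s_k\|\le C\sqrt\nu$, the matrix $\nabla^2f(x_k)$ has an eigenvalue at least $\gamma$ when $\nu$ is small.

Let $Z$ be the set of $x\in\Omega$ with $\|\nabla f(x)\|\le C\sqrt\nu$. In Case B, require also that $\nabla^2f(x)$ have an eigenvalue at least $\gamma$. We have shown that $y$ lies within $C\nu$ of $f(Z)$. Put $R=\nu^{1/(2(r-1))}$, so that
$$\sqrt\nu=R^{r-1}\le R,\qquad \nu\le R^r.$$

In Case A, cover $Z$ by $CR^{-n}$ balls of radius $R$. In Case B, $CR^{1-n}$ balls suffice. To see this, cover $\Omega$ by a fixed number of small balls on each of which the Hessian varies by at most $\gamma/2$. If one of them meets $Z$, there is a unit vector $v$ with $v^T\nabla^2f\,v\ge\gamma/2$ throughout it. For two points of $Z$ in this ball, write $x'-x=tv+w$ with $w\perp v$. Integrating the Hessian along the segment gives
$$\gamma|t|/2\le C\sqrt\nu+L\|w\|.$$
Thus, within the ball, the part of $Z$ above any cube of side $R$ in $v^\perp$ has diameter at most $CR$. This proves the count.

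On each ball of radius $R$, the Taylor polynomial $Q$ of degree $\lceil r\rceil-1$ satisfies $|f-Q|\le CR^r$ and $\|\nabla f-\nabla Q\|\le CR^{r-1}$. We use Yomdin's theorem [13, 14]:

> If $Q$ is a polynomial of degree at most $d$ on $\mathbb R^n$, then its values at the points of a ball of radius $R$ where $\|\nabla Q\|\le\varepsilon$ can be covered by $N(n,d)$ intervals of length $\varepsilon R$.

With $\varepsilon=CR^{r-1}$, each ball contributes at most $C$ intervals of length $CR^r$ to a cover of $f(Z)$. Enlarge these intervals by $C\nu$ and let $V_\nu$ be their union. Its measure is at most $CR^{r-n}$ in Case A and $CR^{r-n+1}$ in Case B. ∎

From now on, let $q=\min\{r,3\}$.

**Lemma 3.4.** *In Case B with $r>2$, there is a constant $\epsilon>0$ with the following property. Consider a run in $\Omega$ with $\nu_i\le\nu$ for $i\ge k_0$, and put $G=\|g_k\|$. Suppose that $\nu\le\epsilon G^2$, and that $\|g_i\|\le\epsilon G$ for some $i\in[k_0,k)$ and for some $i>k$. Then*
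$$\sup_{i\ge k_0}F_i-\inf_{i\ge k_0}F_i\ge cG^{q/(q-1)}.$$

**Proof.** Let $J=2n+2$ and $\epsilon=\theta^{2J+1}$, where $\theta\in(0,1)$ is a small constant. Until $\theta$ is fixed, the constants $c,C$ do not depend on it.

For $1\le j\le J$, put $t_j=\theta^jG$. Let $k_j^-<k<k_j^+$ be the indices nearest to $k$ at which $\|g_i\|\le t_j$. Define
$$E_j=\sum_{k_j^-<i<k_j^+}\|g_i\|^2,\qquad \ell_j=\frac{2E_j}{\gamma t_j},\qquad \mu_j=\frac{t_j^2}{E_j}.$$
The index intervals are nested. Hence $G^2\le E_1\le\dots\le E_J$ and $\mu_{j+1}\le\theta^2\mu_j$.

By (5), the path from $x_{k_j^-}$ to $x_{k_j^+}$ has length at most $(t_j+E_j/t_j)/\gamma\le\ell_j$. Also $k_j^+-k_j^-\le2E_j/t_j^2$, $\nu\le\theta t_j^2$ and $t_j^2\le\theta^2E_j$. So (8) gives
$$f_{k_j^-}-f_{k_j^+}\ge(c-C\theta)E_j.\tag{9}$$

Let $Q$ be the quadratic Taylor polynomial of $f$ at $x_k$, and let $A=\nabla^2f(x_k)$. Let $K$ be the convex hull of $\{x_i:k_J^-\le i\le k_J^+\}$. We show that, for small $\theta$, it is impossible to have
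$$\|\nabla f-\nabla Q\|\le t_J\quad\text{on }K.\tag{10}$$

Suppose (10) holds. The $n+1$ open intervals $(\mu_{j+1},\mu_j/\theta)$, for $j=1,3,\dots,2n+1$, are disjoint. So one of them contains the modulus of no eigenvalue of $A$. Fix that $j$.

Let $U$ be spanned by the eigenvectors whose eigenvalues have modulus at least $\mu_j/\theta$. On $W=U^\perp$ the moduli are at most $\mu_{j+1}$. Split $Q=Q_U+Q_W$ accordingly. We estimate the changes of $Q_U$, $Q_W$ and $f-Q$ between $x_{k_j^-}$ and $x_{k_j^+}$.

- Up to a constant, $Q_U=\frac12\nabla Q_U^T(A|_U)^{-1}\nabla Q_U$. At both endpoints $\|\nabla Q\|\le2t_j$. So $Q_U$ changes by at most $4\theta t_j^2/\mu_j=4\theta E_j$.
- At $x_{k_{j+1}^-}$ we have $\|\nabla Q\|\le2t_{j+1}$, and the segment joining the two endpoints lies within $\ell_{j+1}$ of that point. On the segment, therefore, $\|\nabla Q_W\|\le2t_{j+1}+\mu_{j+1}\ell_{j+1}\le C\theta t_j$. So $Q_W$ changes by at most $C\theta t_j\ell_j\le C\theta E_j$.
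- By (10), $f-Q$ changes by at most $t_J\ell_j\le C\theta E_j$.

The total is at most $C\theta E_j$, which contradicts (9) for small $\theta$. Fix such a $\theta$.

On $K$ we have $\|\nabla f-\nabla Q\|\le C\ell_J^{q-1}$. Since (10) fails, $C\ell_J^{q-1}>t_J$, and therefore $E_J\ge cG^{q/(q-1)}$.

Finally, apply (7) from $k_J^-+1$ to $k_J^+-1$. Its last term is at most $C\theta E_J$, and it is absorbed on the left if $\theta$ was chosen small enough. The oscillation of $F_i$ over $i\ge k_0$ is thus at least $cE_J$. ∎

We can now prove the main result.

**Theorem 3.1.** *Let Assumption 1 hold with $n\ge2$ and $r>2$. Suppose that either Case A holds with $r>n$, or Case B holds with $r>n-1$. Let $e$ be, respectively,*
$$e_A=\frac{r-n}{4(r-1)}\qquad\text{or}\qquad e_B=\frac{q-1}{2q}\cdot\frac{r-n+1}{r-1}.$$

*(i) Every run in $\Omega$ with $h:=\limsup h_k\le1$ satisfies*
$$\limsup_{k\to\infty}\|g_k\|\le Ch^{e}.\tag{11}$$
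*In particular, $h_k\to0$ implies $\|g_k\|\to0$, however slowly $h_k$ decays.*

*(ii) Suppose that $\Omega$ contains $\{x:f(x)\le y_0\}$ for some $y_0>f(x_0)$. Then there is $h_*>0$ such that every run from $x_0$ with $\sup h_k\le h_*$ stays in $\Omega$.*

For $r\ge3$ the exponent is $e_B=(r-n+1)/(3(r-1))$.

**Proof.** (i) We have $\limsup\nu_k\le Ch$. It suffices to prove $\limsup\|g_k\|\le C\nu^e$ for every $\nu>\limsup\nu_k$. We may assume that $\nu$ is small, since $\nabla f$ is bounded on $\Omega$.

Let $\liminf F_k<y<\limsup F_k$. Then $F_k\le y<F_{k+1}$ for arbitrarily large $k$, and for those $k$ we have $F_{k+1}=f_{k+1}$. Lemma 3.3 gives $y\in V_\nu$. Hence
$$\limsup F_k-\liminf F_k\le C\nu^\omega.\tag{12}$$

In Case A, (6) and (12) give $\limsup\|g_k\|^2\le C\nu^\omega$, which is the claim.

In Case B, (7) gives $\liminf\|g_k\|\le C\sqrt\nu$. So there is a constant $C_1$ such that, for each large $k_0$, Lemma 3.4 applies at every sufficiently late $k$ with $\|g_k\|\ge C_1\sqrt\nu$. Letting $k_0\to\infty$ and using (12), we obtain
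$$\limsup\|g_k\|\le C\max\{\nu^{1/2},\nu^{\omega(q-1)/q}\}=C\nu^{e_B}.$$

(ii) Choose $\nu$ so small that some $y\in[f(x_0),y_0]$ lies outside $V_\nu$. Choose $h_*$ so that $\nu_k\le\nu$ for all $k$. Lemma 3.3 and induction give $f_k\le y$ for all $k$. ∎

## Worst-case tests

Theorem 3.1 applies to the following method.

**Algorithm (I)**

*Step 1.* Choose $x_0$, the parameters of the rule, and $H_0=I$. Set $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* Take $d_k=-H_kg_k$ if it satisfies the direction condition of the chosen case. Otherwise take $d_k=-g_k$.

*Step 4.* Compute $\alpha_k$ from (3) and $x_{k+1}$ from (2).

*Step 5.* Apply the BFGS update if $s_k^T(g_{k+1}-g_k)>0$, and otherwise keep $H_k$. Increase $k$ and return to Step 2.

We test the bound (11) analytically. The examples range over all directions allowed in Case B, and we do not claim that BFGS updates generate them. The parameters $M,\beta,\rho,\tau$ and the weights are arbitrary, and we take $h_{kj}=h_k$.

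The first lemma shows that slack of size $a^2$ pays for an arbitrary perturbation of size $a$, at the cost of one variable.

**Lemma 4.1.** *Let $\psi:\mathbb R^{n-1}\to\mathbb R$ be bounded below, with a $(1-\rho)$-Lipschitz gradient. Let $f(z,t)=\psi(z)+t^2/2+\mathrm{const}\ge1$. Suppose that $a_k>0$ is nonincreasing and*
$$\|z_{k+1}-z_k+\nabla\psi(z_k)\|\le a_k,\qquad 3\sum_{i=k-m(k)}^ka_i^2\le h_k\ln\beta.\tag{13}$$
*Then $x_k=(z_k,(-1)^ka_k)$ is a run in Case B with $\gamma=1/12$ and $\alpha_k=1$.*

**Proof.** Put $p=\nabla\psi(z_k)$, $w=z_{k+1}-z_k$ and $d_k=x_{k+1}-x_k$. By (13), $2p^Tw\le a_k^2-\|p\|^2-\|w\|^2$. Hence
$$-g_k^Td_k=-p^Tw+a_k(a_k+a_{k+1})\ge\tfrac12\|g_k\|^2.$$
Also $\|d_k\|^2\le(\|p\|+a_k)^2+4a_k^2\le6\|g_k\|^2$. This gives Case B. Next,
$$f_{k+1}-f_k\le p^Tw+\tfrac{1-\rho}2\|w\|^2\le\rho p^Tw+\tfrac12a_k^2\le\rho g_k^Td_k+3a_k^2.$$
Sum these inequalities and use $f\ge1$. For each $0\le j\le m(k)$,
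$$f_{k+1}\le f_{k-j}+h_k\ln\beta+\rho g_k^Td_k\le\beta^{h_k}f_{k-j}+\rho g_k^Td_k.$$
Averaging over $j$ shows that the unit step is accepted. ∎

Two kinds of move satisfy the first condition in (13).

- **Slow move.** Where $\|\nabla\psi\|\le a_k/2$, any step of length at most $a_k/2$ is allowed.
- **Fall.** Suppose that on a segment from $P_1$ to $P_0$ the vector $-\nabla\psi$ is a nonnegative multiple of $P_0-P_1$, and that it vanishes at $P_0$. Then $\|\nabla\psi(z)\|\le\|z-P_0\|$ on the segment. So a step towards $P_0$ of length $\min\{\|z_k-P_0\|,\|\nabla\psi(z_k)\|+a_k\}$ is allowed.

Let $G_*$ be the maximum of $\|\nabla\psi\|$ on the segment of a fall. By the Lipschitz bound, the step that reaches or passes a maximizer starts at a point with
$$\|\nabla\psi(z_k)\|\ge(G_*-a_k)/2.\tag{14}$$

**The test functions.** We construct a loop consisting of a long, nearly flat ramp and a cliff. Let $n\ge3$ and $1<D<n-1$. In this construction, subscripts on $z$ denote coordinates, and $\mathbf e_1,\mathbf e_2$ are the first two coordinate vectors.

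By Assouad's theorem [17, Proposition 4.4], there is a curve $\xi:[0,1]\to\mathbb R^{n-1}$ with
$$c|u-v|^{1/D}\le\|\xi(u)-\xi(v)\|\le C|u-v|^{1/D}.$$
Pass to the subarc between two points that realize the diameter, reparametrize affinely, and apply a similarity. We may then assume that $\xi(0)=0$, that $\xi(1)=\mathbf e_1$, and that the image $\Gamma$ has diameter one. Thus $\Gamma$ lies in the unit ball and in the slab $0\le z_1\le1$.

Let $E$ be the union of $\Gamma$ and the rays $\{t\mathbf e_1:t\le0\}$ and $\{t\mathbf e_1:t\ge1\}$. Define $W(\xi(u))=u$, and set $W=0$ on the first ray and $W=1$ on the second. For a point of $\Gamma$, the nearest point of either ray is its endpoint. Hence $|W(z)-W(z')|\le C\|z-z'\|^D$ on $E$.

By Whitney's extension theorem [18, Chapter VI, Theorem 4], a bounded function with this property extends to a function of finite $\mathcal C^D$ norm whose derivatives of orders $1,\dots,\lceil D\rceil-1$ vanish on $E$. Therefore
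$$\|\nabla W(z)\|\le C\operatorname{dist}(z,E)^{D-1}.$$

For $0<R\le1$, let $W_R$ be the mollification of $W$ at scale $R$, and let $W_0=W$. For $r>D$ and $R>0$, the $\mathcal C^r$ norm of $W_R$ is at most $CR^{D-r}$.

Let $S$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\chi$ be a smooth cutoff equal to $1$ for $\|z\|\le2$ and to $0$ for $\|z\|\ge3$. Put
$$\varphi_R=\chi W_R+(1-\chi)S(z_1).$$
On the rays we have $|W_R-S(z_1)|\le CR^D$ and $S'(z_1)=0$. It follows that
$$\begin{aligned}\|\nabla\varphi_R(z)\|&\le C(R+\operatorname{dist}(z,\Gamma))^{D-1}&&\text{on the unit ball},\\ \|\nabla\varphi_R(z)\|&\le CR^{D-1}&&\text{on the rays}.\end{aligned}\tag{15}$$

For the cliff, let $\Theta$ be either $\Theta(u)=(2-3u+u^3)/4$ or $\Theta(u)=S((1-u)/2)$. Both are nonincreasing on $[-1,1]$, with $\Theta(-1)=1$, $\Theta(1)=0$ and $\Theta'(\pm1)=0$.

Let $P=\frac12\mathbf e_1+5\mathbf e_2$. Let $\chi_1$ be a smooth cutoff equal to $1$ on $B(P,1)$ and supported in $B(P,3/2)$. For $0<\eta\le1$ and $0<\delta\le1/2$, define
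$$\Phi=\eta\,\chi_1\,\Theta\big((z_2-5)/\delta\big)+\eta\,(1-\chi_1)\varphi_R.$$
Multiply $\Phi$ by a fixed cutoff equal to $1$ on $B(0,8)$ and supported in $B(0,9)$.

Put $P_1=P-\delta\mathbf e_2$ and $P_0=P+\delta\mathbf e_2$. In the first two coordinates, the *connecting paths* are
$$\mathbf e_1\to(5,0)\to(5,5-\delta)\to P_1,\qquad P_0\to(-5,5+\delta)\to(-5,0)\to0.$$
Off the rays, $\nabla\Phi=0$ on these paths. Indeed, on the upper and lower horizontal segments, $\chi_1=1$ near every point with $0\le z_1\le1$. At their other points, the two functions being blended have equal values and zero gradients. Near the vertical segments, $\Phi$ is constant.

The segment from $P_1$ to $P_0$ admits a fall. By the mean value theorem, the maximum of $\|\nabla\Phi\|$ on it is at least $\eta/(2\delta)$.

**Theorem 4.1.** *Let $n\ge3$, $n-1<r\le\infty$ and $e'>e_B$. For $r=\infty$, read $\mathcal C^r=C^\infty$ and $e_B=1/3$. There exist $f\in\mathcal C^r(\mathbb R^n)$, a ball $\Omega$ and positive numbers $h^{(i)}\to0$ with the following property. For each $i$, some run in $\Omega$, in Case B with $\gamma=1/12$ and $h_k\equiv h^{(i)}$, satisfies*
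$$\limsup_k\|g_k\|\ge(h^{(i)})^{e'}.$$
*Thus no exponent larger than $e_B$ is valid in (11).*

**Proof.** We may assume $e'<1/2$. For finite $r$, choose $D<n-1$ so close to $n-1$ that
$$\bar e:=\frac{(q-1)(r-D)}{2q(r-1)}<e',$$
and tie $R$ to $\eta$ by $\eta=R^{r-D}$. For $r=\infty$, take any $D\in(1,n-1)$, and put $R=1$ and $\bar e=1/3$.

Let $\eta$ be small and $\delta=\eta^{1/q}$. Use the cubic $\Theta$ if $r\ge3$, and the other profile if $r<3$. For the cubic,
$$\eta\,\Theta(x/\delta)=\eta/2-\tfrac34\eta^{2/3}x+x^3/4.$$
For the other profile, $\eta\delta^{-r}=1$. In both cases the $\mathcal C^r$ norm of $\Phi=\Phi_\eta$ is bounded independently of $\eta$. If $r=\infty$, this holds for every finite order.

Choose disjoint balls $B(y_i,9\epsilon_i)$ inside a bounded set, and put
$$\psi(z)=\sum_ic_i\,\Phi_{\eta_i}\big((z-y_i)/\epsilon_i\big).$$
Fix $c_i\in(0,\epsilon_i]$ so small that, whatever the $\eta_i$ are, the series converges in $\mathcal C^r$ and $\nabla\psi$ is $(1-\rho)$-Lipschitz. Let $f$ be as in Lemma 4.1.

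Consider the $i$th copy, and drop the index from $\eta$. Join $0$ to $\mathbf e_1$ by a polygon inscribed in $\Gamma$ with edges of length at most $R$. By (15), on the images of this polygon and of the connecting paths,
$$\|\nabla\psi\|\le a/2,\qquad\text{where } a=C\eta R^{D-1}.$$
Take $a_k\equiv a$ and $h^{(i)}=3Ma^2/\ln\beta$. Slow moves lead from $P_0$ to $P_1$ in finitely many steps, and a fall leads back. Repeating this loop gives a run by Lemma 4.1.

On the cliff,
$$G_*\ge\frac{c_i}{2\epsilon_i}\,\eta^{(q-1)/q}=c_i'\,(h^{(i)})^{\bar e},$$
where $c_i'>0$ does not depend on $\eta$. Also $a$ is a constant multiple of $(h^{(i)})^{1/2}$. Since $\bar e<e'<1/2$, we can choose $\eta_i$ so small that $h^{(i)}\le1/i$ and $(G_*-a)/2\ge(h^{(i)})^{e'}$. Now (14) applies once in every loop. ∎

The last result shows that the smoothness threshold $n-1$ cannot be lowered.

**Theorem 4.2.** *Let $2\le r<n-1$. There exist $f\in\mathcal C^r(\mathbb R^n)$, a ball $\Omega$ and $\kappa>0$ with the following property. For every nonincreasing sequence $\{h_k\}$ with $\sum h_k=\infty$, some run in $\Omega$, in Case B with $\gamma=1/12$, has $\limsup\|g_k\|\ge\kappa/4$.*

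**Proof.** Take $D=r$, $R=0$, $\eta=1$ and $\delta=1/2$. Let $\psi=\kappa\Phi$, with $\kappa\in(0,1]$ so small that $\nabla\psi$ is $(1-\rho)$-Lipschitz. Then $G_*\ge\kappa$, and $\nabla\psi=0$ on $\Gamma$ and on the connecting paths.

On the block of indices $2^j-1\le k<2^{j+1}-1$, set $a_k=b_j$, where
$$b_j^2=c_0\min\{1,h_{2^{j+1}+M}\},\qquad c_0=\min\{\kappa^2/4,\ \ln\beta/(3M)\}.$$
The second condition in (13) holds. By Cauchy condensation, $\sum2^jb_j^2=\infty$. In particular $\sum a_k=\infty$, so the connecting paths and the fall always take finitely many steps. By (14), each fall contains an iterate with $\|g_k\|\ge\kappa/4$. It remains to show that $\Gamma$ can be climbed in finite time from any starting index.

In block $j$, write $b=b_j$ and put
$$\Delta=c_1b^{D/(D-1)},\qquad N=\lceil b^{-(D-2)/(D-1)}\rceil.$$
Take $c_1$ small. Then the chord from $\xi(u)$ to $\xi(\min\{u+\Delta,1\})$ has length at most $\frac12b^{1/(D-1)}$, and (15) gives $\|\nabla\psi\|\le b/2$ on it. So the chord can be crossed in $N$ slow moves. Note that $N\le2/b$ and $\Delta/N\ge c_1b^2/2$.

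Cross such chords in succession. Whenever fewer than $N$ indices remain in the block, keep $z_k$ fixed on $\Gamma$ until the next block begins.

If $N\le2^j$, a whole block spent climbing increases $u$ by at least $\Delta\lfloor2^j/N\rfloor\ge c_12^jb_j^2/4$. If $N>2^j$, then $b_j<2^{1-j}$, so $2^jb_j^2<2^{2-j}$. Blocks of the second kind therefore contribute only a finite amount to $\sum2^jb_j^2$. An unfinished climb would thus increase $u$ without bound, which is impossible.

The loop is completed infinitely often, and Lemma 4.1 finishes the proof. ∎

## CONCLUSIONS

For bounded runs with gradient-related directions, the need for the summability hypothesis of [1] depends on smoothness.

- If $2\le r<n-1$, then among nonincreasing slack sequences summability is necessary and sufficient to guarantee $\|g_k\|\to0$. This follows from (6) and Theorem 4.2.
- If $n\ge3$ and $r>n-1$, the slack need not even vanish for the gradients to be controlled. They obey (11), and the exponent $e_B$ is optimal.
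- For $C^\infty$ functions with $n\ge3$, every exponent below $1/3$ is valid and no exponent above $1/3$ is.

We have not treated the endpoint $r=n-1$, and we do not claim that the exponent $e_A$ is optimal.
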